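\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\prb}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\1}{\mathbf 1}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Hardness of recovery in the hypergraph stochastic block model]{Hardness of Recovery in the Hypergraph Stochastic Block Model: Reductions from Planted Clique}
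\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the computational limits of recovery in the $d$-uniform hypergraph stochastic block model with $n$ vertices, clusters of equal size $s$, and constant hyperedge probabilities $0<q<p\le 1$. Efficient algorithms are known when $s$ is at least of order $\sqrt n$. Assuming the partite planted clique conjecture for $d$-uniform hypergraphs, we prove that if $s\le n^{\frac12-\frac1{2d}-\epsilon}$, then no efficient algorithm recovers even a constant fraction of the partition. For algorithms that certify their answer, the ordinary planted clique conjecture gives hardness for all $s\le n^{\frac12-\epsilon}$, and this exponent is sharp. Both results hold for every $d\ge2$. To our knowledge they are the first reductions from planted clique to this model, even for graphs. As a by-product, we show that refuting $n^{\frac12+\epsilon}$-colorability of $G(n,\frac12)$ is as hard as planted clique.
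\end{abstract}

\maketitle

\section{Introduction}

\subsection{Hypergraph clustering}
Many data sets record interactions among groups of objects, and clustering such data means partitioning the vertices of a hypergraph \cite{ZHS}. Partitioning problems are NP-hard in the worst case, so algorithms are usually compared on random inputs with a hidden partition. For graphs the standard choice is the stochastic block model (SBM), surveyed in \cite{Abbe}.

When there are many small clusters, there is a wide range of parameters in which exhaustive search finds the hidden partition and every known efficient method fails \cite{ChenXu}. The strongest available evidence that such a gap is real is a reduction from a problem that is widely believed to be hard, because a reduction applies to all efficient algorithms at once. This paper gives such reductions.

\subsection{Hypergraph stochastic block models}\label{sec:model}
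Throughout, $d\ge 2$ is fixed and all hypergraphs are $d$-uniform. A \emph{clique} is a vertex set all of whose $d$-subsets are hyperedges. We write $e_H(U)$ for the number of hyperedges of $H$ inside $U$. The following model is due to Ghoshdastidar and Dukkipati \cite{GD}, and we use the notation of Cole and Zhu \cite{CZ}.

\begin{definition}[Hypergraph stochastic block model (HSBM)]
Let $n=ks$ with $s\geq d$. An \emph{equipartition} $\CC$ is a partition of the $n$ vertices into $k$ \emph{clusters} of size $s$. In the random hypergraph $H(n,d,\CC,p,q)$, the $d$-sets are hyperedges independently, with probability $p$ for a $d$-set inside a cluster and $q$ for any other. Unless stated otherwise, $\CC$ is uniformly random.
\end{definition}

For $d=2$ this is the planted partition model. If also $p=1$, its complement is the planted $k$-coloring model with equal color classes.

An algorithm is \emph{efficient} if it is computed by randomized circuits of polynomial size. This includes all polynomial time algorithms. We consider three tasks.
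\begin{enumerate}
\item \textbf{Exact recovery:} output $\CC$.
\item \textbf{Partial recovery:} output, for each vertex $u$, a vertex $\psi(u)\ne u$. The \emph{accuracy} is the fraction of vertices $u$ that lie in the same cluster as $\psi(u)$. The goal is an expected accuracy bounded away from zero.
\item \textbf{Certified recovery:} output $\CC$ using a \emph{certifying} algorithm. Such an algorithm may answer ``fail''. However, on every input $H$, any partition that it does output must be the unique equipartition maximizing $\sum_{C}e_H(C)$.
\end{enumerate}
Partial recovery is a very weak requirement. Suppose that an equipartition agrees with $\CC$ on $\delta n$ vertices, after its parts are matched with the clusters. Choosing $\psi(u)$ at random from the part containing $u$ then gives expected accuracy at least $\delta^2-1/s$, by the Cauchy--Schwarz inequality.

Certified recovery asks for the maximum likelihood partition with no wrong answers, as in Levin's theory of average-case complexity \cite{Levin}. This is the kind of guarantee that a dual certificate provides for a convex relaxation \cite{Ames,ChenXu}.

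Our hardness assumptions concern the planted clique problem \cite{Jerrum,Kucera}. Let $Q_{n,q}$ be the Erd\H os--R\'enyi hypergraph of density $q$. Let $P_{n,K,q}$ be obtained from it by turning a uniformly random $K$-set into a clique. In the \emph{partite} version $P^{\mathrm{part}}_{n,K,q}$, the vertices are divided into $K$ known parts of equal size, and the clique consists of one uniformly random vertex from each part. The \emph{advantage} of a test between two distributions is the absolute difference of its acceptance probabilities.

\begin{conjecture}[Planted clique]\label{conj:pc}
Fix $q_0\in(0,1)$ and $\beta>0$. Along any sequence with $n\to\infty$ and $K\le n^{1/2-\beta}$, every efficient test has advantage $o(1)$ between $Q_{n,q_0}$ and $P_{n,K,q_0}$.
\end{conjecture}

\begin{conjecture}[Partite planted clique]\label{conj:kpc}
The same holds with $P^{\mathrm{part}}_{n,K,q_0}$ in place of $P_{n,K,q_0}$.
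\end{conjecture}

Both are standard starting points for average-case reductions, for graphs and for hypergraphs \cite{BBH,BB,LZ}. We use them in the form just stated, that is, against circuits and for every constant density, and always with the same $d$ as in the HSBM. The second implies the first, by padding and randomly relabeling the vertices.

\subsection{Our results}
Cole and Zhu \cite{CZ} achieved exact recovery in polynomial time for $s\ge c\sqrt n$, for every $d$. Their lower bound applies only when $s=O(\log^{1/(d-1)}n)$. They asked where the barrier for efficient algorithms lies, naming $\sqrt n$ and $n^{1/d}$ as candidates, and suggested that it might drop below $\sqrt n$ when $d>2$. Our main result is as follows.

\begin{theorem}\label{main}
Let $d\ge2$, $0<q<p\le1$ and $\epsilon>0$ be constant.
\begin{enumerate}[(a)]
\item Assume Conjecture~\ref{conj:kpc}. If $s\le n^{\frac12-\frac1{2d}-\epsilon}$, then no efficient algorithm achieves partial recovery, and hence none achieves exact recovery.
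\item Assume Conjecture~\ref{conj:pc}. If $s\le n^{\frac12-\epsilon}$, then no efficient algorithm achieves certified recovery.
\end{enumerate}
\end{theorem}

Precise statements are given in Theorems~\ref{thm:recovery} and~\ref{thm:certified}. By (a), the barrier is not $n^{1/d}$ for any $d\ge4$, and the exponent $\frac12$ of \cite{CZ} is the best one that holds for all $d$. Part (b) is sharp for each $d$, since Appendix~\ref{app} gives a certifying algorithm for $s\ge c\sqrt n$. For unrestricted algorithms and fixed $d$, we do not settle the range between $n^{1/2-1/(2d)}$ and $n^{1/2}$.

\subsection{Why is a partition harder to plant than a clique?}
The obvious reduction starts from a planted clique instance and plants further clusters at known positions. To produce an HSBM, the new clusters must cover exactly the complement of the hidden clique, so the reduction would have to know that clique already. Kothari, Vempala, Wein and Xu \cite{KVWX} studied this issue for graphs and asked whether planted coloring is easier than planted clique. They obtained a reduction when a constant fraction of the vertices belong to no cluster. That result says nothing about algorithms which rely on every vertex being covered.

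We do not try to hide the partition from the reduction. The reduction chooses $\CC$ itself, and uses the hidden clique to create \emph{competing} partitions. For (a), the hyperedges of the one clique are rearranged into several new ways of partitioning a hidden union of clusters. The old and new partitions are exactly symmetric, so no algorithm can favor $\CC$. A good recovery algorithm must therefore start to make mistakes when a clique is present, and the reduction can see those mistakes. For (b) symmetry is not needed. There we plant enough overlapping cliques to contain a whole second partition, erasing the statistical trace of each clique as it is added.

\subsection{Comparison with previous results}
Reductions from planted clique are known for a single dense community \cite{HWX,BBH}, for tensor clustering problems \cite{LZ}, and for certain block and hidden partition models with vanishing signal \cite{BB}. For many equal clusters that cover all the vertices, the evidence we know of concerns restricted classes of algorithms. It consists mainly of bounds for low-degree polynomials \cite{KVWX,CMSW,CGV} and convex relaxations \cite{ChenXu,PX}. Low-degree bounds for a single planted subhypergraph appear in \cite{FS}. The table lists the closest lower bounds with $p$ and $q$ constant.

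\begin{center}
\small
\begin{tabular}{llll}
\hline\hline
Paper & Cluster size & Problem & Algorithms ruled out\\[0.5ex]
\hline
\cite{CZ} & $c\log^{1/(d-1)}n$ & exact recovery, all $d$ & all\\[0.5ex]
\cite{KVWX} & $n^{1/2-\epsilon}$ & recovery, $d=2$ & low-degree\\[0.5ex]
\cite{KVWX} & $n^{1/2-\epsilon}$ & recovery with uncovered vertices, $d=2$ & efficient (conditional)\\[0.5ex]
\cite{KVWX} & $n^{1/3-\epsilon}$ & refutation, $d=2$ & low-degree\\[0.5ex]
\cite{PX} & $n^{1/2-\epsilon}$ & refutation, $d=2$ & sum-of-squares\\[0.5ex]
Theorem~\ref{thm:recovery} & $n^{1/2-1/(2d)-\epsilon}$ & partial recovery, all $d$ & efficient (conditional)\\[0.5ex]
Theorem~\ref{thm:certified} & $n^{1/2-\epsilon}$ & refutation, certified recovery, all $d$ & efficient (conditional)\\
\hline
\end{tabular}
\end{center}

We borrow three tools. Splitting an instance into independent copies is the cloning device of Brennan, Bresler and Huleihel \cite{BBH}. Averaging an algorithm over a random padding of its input comes from Hirahara and Shimizu \cite{HS}. Lemma~\ref{lem:lowdeg} is a version of a theorem that Nagda and Raghavendra \cite{NR} proved for graphs. We need it for hypergraphs and a fixed clique size, so we include a proof, which follows their general strategy.

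\section{The reduction and main results}\label{sec:main}

\begin{theorem}\label{thm:recovery}
Assume Conjecture~\ref{conj:kpc}, and fix $\epsilon>0$ and $q_*\in(0,1)$. Let $s,p,q$ depend on $n$ in any way such that
\[
s\le n^{\frac12-\frac1{2d}-\epsilon},\qquad q_*p\le q<p\le1 .
\]
Then every efficient algorithm has expected accuracy $o(1)$ on $H(n,d,\CC,p,q)$.
\end{theorem}

\begin{theorem}\label{thm:certified}
Assume Conjecture~\ref{conj:pc}. Fix $\epsilon>0$ and $0<q<p\le 1$, and let $s\le n^{1/2-\epsilon}$.
\begin{enumerate}[(a)]
\item There is a distribution $\mathcal D$, samplable in polynomial time, with the following properties. Every efficient test has advantage $o(1)$ between $\mathcal D$ and $Q_{n,q}$. With probability $1-o(1)$, the vertices of a sample from $\mathcal D$ can be partitioned into cliques of size $s$.
\item Every efficient certifying algorithm outputs $\CC$ on $H(n,d,\CC,p,q)$ with probability $o(1)$.
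\end{enumerate}
\end{theorem}

The same construction applies to the chromatic number $\chi$. Spectral methods certify that $\chi(G(n,\frac12))=\Omega(\sqrt n)$. In \cite{KVWX}, low-degree hardness of refutation was proved above $n^{2/3}$ colors and the intermediate range was left open. Potechin and Xu \cite{PX} closed it for the sum-of-squares hierarchy. We close it for all efficient algorithms, conditionally on planted clique.

\begin{corollary}\label{cor:color}
Assume Conjecture~\ref{conj:pc} for $d=2$, and fix $\epsilon\in(0,\frac12)$. An efficient algorithm that never accepts a graph with $\chi\le n^{1/2+\epsilon}$ accepts $G(n,\frac12)$ with probability $o(1)$.
\end{corollary}

We now set up the proof of Theorem~\ref{thm:recovery}. It suffices to treat $(p,q)=(1,q_*)$. Indeed, starting from these parameters, we can add random hyperedges to raise $q_*$ to $q/p$ and then keep each hyperedge with probability $p$. This produces $H(n,d,\CC,p,q)$ without using $\CC$.

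Suppose, for a contradiction, that an efficient algorithm $\cA$ has expected accuracy at least a constant $\delta>0$ for infinitely many $n$. From now on $n$ is one of these values and is large. By randomly relabeling the input, we may assume that $\cA$ is \emph{equivariant}: permuting the vertices of its input permutes the law of its output in the same way. Its expected accuracy is then at least $\delta$ for every fixed $\CC$, and on each individual cluster.

Choose constants as follows. Let $t\ge16/\delta$ be a power of two, and define $b,q_1,q_0$ by
\begin{equation}\label{eq:constants}
b=td^2\lceil (d+1)/\epsilon\rceil,\qquad 1-(1-q_1)^b=q_*,\qquad q_0=q_1^{\,b+1}.
\end{equation}
Let $N$ be the largest power of two that is at most $n^{1/2-\epsilon}$, and let $\F$ be the field with $N$ elements. Put $m=\lceil n^{1/2-\epsilon/2}/s\rceil$ and $n_0=Nms$. Then $n^{1/2-\epsilon/2}\le ms\le 2n^{1/2-\epsilon/2}$, and for large $n$,
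\begin{equation}\label{eq:sizes}
s\le N^{1-(1+\epsilon)/d},\qquad n_0\le n,\qquad N\le n_0^{1/2-\epsilon/4},\qquad n_0^2/n\le 4N^2n^{-\epsilon}.
\end{equation}
For the first inequality, note that $s\le 2N^{1-1/d}n^{-\epsilon/d}$ and $n\ge N^2$. For the third, note that $N^2/n_0\le n^{-\epsilon/2}$.

The planted clique instance has density $q_0$ and vertex set
\[
V_0=\F\times[m]\times\Z_s .
\]
Its $N$ \emph{parts} are the sets $\{x\}\times[m]\times\Z_s$. By \eqref{eq:sizes}, Conjecture~\ref{conj:kpc} applies to it. Fix a set $V\supseteq V_0$ of $n$ vertices, and fix an equipartition $\CC$ of $V$ whose clusters include all the sets $\{x\}\times\{c\}\times\Z_s$. We will show that Algorithm~\ref{alg} violates the conjecture.

\begin{algorithm}[h]
\caption{}\label{alg}
Given a hypergraph $G$ on $V_0$:
\begin{enumerate}
\item Split $G$ into hypergraphs $G_0,G_1,\dots,G_b$ (Lemma~\ref{lem:clone}).
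\item From $G_1,\dots,G_b$, build a random hypergraph $H$ on $V$ (Section~\ref{sec:build}). Run $\cA$ on $H$ and record its accuracy on each cluster of $\CC$.\label{step:run}
\item Perform Step~\ref{step:run} a total of $n$ times, with the same $G_1,\dots,G_b$ and fresh coins.
\item Let $U$ be the union of the clusters $C\subseteq V_0$ whose average recorded accuracy is at most $\delta/2$.
\item Answer ``planted'' if
\[
|U|>N^2n^{-\epsilon/2}\qquad\text{or}\qquad e_{G_0}(U)-q_1\binom{|U|}{d}>N^dn^{-\epsilon/4}.
\]
Otherwise answer ``null''.\label{step:decide}
\end{enumerate}
\end{algorithm}

Section~\ref{sec:trade} constructs the competing partitions, and Section~\ref{sec:build} plants them using the hidden clique. Section~\ref{sec:accuracy} estimates the accuracy of $\cA$ with and without a clique, and Section~\ref{sec:correct} completes the proof of Theorem~\ref{thm:recovery}. Section~\ref{sec:certified} proves Theorem~\ref{thm:certified} and Corollary~\ref{cor:color}.

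\subsection{Running time}
Algorithm~\ref{alg} makes $n$ calls to $\cA$ and uses $n^{O(d)}$ further operations. Since $n_0\ge ms\geq n^{1/4}$, this is polynomial in the size of $G$. Here and below, real numbers are rounded to polynomially many bits. The resulting errors are exponentially small, and we ignore them.

\section{Constructing competing partitions}\label{sec:trade}

We need several partitions of one set into blocks of size $s$. In design theory such an object is called a \emph{trade}. Ours consists of parallel classes of lines in $\F^2$, restricted to a carefully chosen set of $s$ columns.

\begin{lemma}\label{lem:A}
There is a set $A\subseteq\F$ of size $s$ such that, for every $d$-set $Y\subseteq\F$, fewer than $b/t$ elements $y\in\F$ satisfy $Y+y\subseteq A$.
\end{lemma}

\begin{proof}
Let $A$ be a uniformly random $s$-set, and let $r=\lceil(d+1)/\epsilon\rceil$, so that $b/t=d^2r$. A translate $Y+y$ meets $Y+y'$ for at most $d^2$ values of $y'$. So if the conclusion fails for $Y$, a greedy choice gives $r$ disjoint translates of $Y$ inside $A$. By \eqref{eq:sizes}, this happens for some $Y$ with probability at most
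\[
N^dN^r(s/N)^{dr}\le N^{d-\epsilon r}\le 1/N. \qedhere
\]
\end{proof}

Write $A=\{a_z:z\in\Z_s\}$, and let $\Lambda$ be an additive subgroup of $\F$ of order $t$.

\begin{definition}[Lines and shadows]
Let $\Omega=\F\times\Z_s$. For $\lambda\in\Lambda$ and $y\in\F$, the set
\[
\ell_{\lambda,y}=\{(y+\lambda a_z,\,z):z\in\Z_s\}
\]
is a \emph{line of slope $\lambda$}. Let $\cE$ be the family of all $d$-subsets of lines with nonzero slope. The \emph{shadow} of $e\in\cE$ is its projection to $\F$, which has $d$ elements.
\end{definition}

\begin{lemma}\label{lem:trade}
The lines have the following properties.
\begin{enumerate}[(i)]
\item For each $\lambda\in\Lambda$, the lines of slope $\lambda$ partition $\Omega$.
\item Two distinct points lie on at most one common line.
\item For $\lambda\in\Lambda$, the permutation $\sigma_\lambda(x,z)=(x+\lambda a_z,z)$ maps $\ell_{\lambda',y}$ to $\ell_{\lambda'+\lambda,y}$.
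\item Each $d$-set $X\subseteq\F$ is the shadow of at most $b$ members of $\cE$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i) and (iii) are immediate. If distinct points $(x,z)$ and $(x',z')$ lie on $\ell_{\lambda,y}$, then $z\ne z'$ and $\lambda=(x-x')/(a_z-a_{z'})$. This gives (ii).

A member of $\cE$ is determined by its shadow and its line. For $\lambda\ne0$, the line $\ell_{\lambda,y}$ contains a set with shadow $X$ exactly when $\lambda^{-1}X-\lambda^{-1}y\subseteq A$. By Lemma~\ref{lem:A}, there are at most $b/t$ such $y$ for each $\lambda$. This gives (iv).
\end{proof}

Part (iv) is the reason that a single clique on $N$ vertices can supply all the hyperedges of $\cE$: each hyperedge of the clique is needed only a bounded number of times.

\section{From a clique to a block model}\label{sec:build}

\begin{lemma}\label{lem:clone}
There is an efficient randomized map $G\mapsto(G_0,\dots,G_b)$ with the following properties. If $G\sim Q_{n_0,q_0}$, then the $G_i$ are independent samples from $Q_{n_0,q_1}$. If a fixed set $S$ is made a clique in $G$, then the $G_i$ are such independent samples with $S$ made a clique in each.
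\end{lemma}

\begin{proof}
Treat the $d$-sets independently. Put each hyperedge of $G$ in every $G_i$. For each other $d$-set, draw its $b+1$ indicators as independent Bernoulli$(q_1)$ variables conditioned on not all being $1$. The claims follow from $q_0=q_1^{b+1}$.
\end{proof}

We now define the hypergraph $H$ of Step~\ref{step:run}. For a $d$-set $X\subseteq\F$, let $\mathcal B_X$ be the family of $d$-subsets of $V_0$ with one vertex in part $x$ for each $x\in X$. These families are disjoint, and none of their members lies inside a cluster. A set $e=\{(x,z_x):x\in X\}\in\cE$ with shadow $X$ defines a permutation $\tau_e$ of $\mathcal B_X$:
\[
\tau_e\big(\{(x,c_x,\theta_x):x\in X\}\big)=\{(x,c_x,\theta_x+z_x):x\in X\}.
\]
Let $e_1,\dots,e_{b(X)}$ be the members of $\cE$ with shadow $X$, so that $0\le b(X)\le b$. On $\mathcal B_X$, the hypergraph $H$ is the union of $b$ \emph{layers}:
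\begin{itemize}
\item for $i\le b(X)$, layer $i$ is $\tau_{e_i}(G_i\cap\mathcal B_X)$;
\item for $i>b(X)$, layer $i$ contains each member of $\mathcal B_X$ independently with probability $q_1$.
\end{itemize}
Every $d$-set inside a cluster of $\CC$ is a hyperedge of $H$. Each remaining $d$-subset of $V$ is a hyperedge independently with probability $q_*$.

Suppose that $G$ has the planted clique $S=\{(x,c_x,\theta_x):x\in\F\}$. Define an injection $\iota:\Omega\to V_0$ by
\[
\iota(x,z)=(x,c_x,\theta_x+z).
\]
It maps the lines of slope $0$ onto the $N$ clusters that meet $S$. We call these clusters \emph{marked}. The reduction does not know which they are.

\begin{lemma}\label{lem:law}
If $G\sim Q_{n_0,q_0}$, then $H\sim H(n,d,\CC,1,q_*)$. If $G\sim P^{\mathrm{part}}_{n_0,N,q_0}$, then, conditionally on $S$, the hypergraph $H$ has the law of $Q_{n,q_*}$ with cliques placed on all unmarked clusters and on all the sets $\iota(\ell_{\lambda,y})$, $\lambda\in\Lambda$, $y\in\F$.
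\end{lemma}

\begin{proof}
Different pairs $(X,i)$ use disjoint sets of independent bits, and each $\tau_e$ is a permutation. In the first case, each member of $\mathcal B_X$ is therefore a hyperedge independently with probability $1-(1-q_1)^b=q_*$.

In the second case, $\mathcal B_X$ contains exactly one subset of $S$, and $\tau_{e_i}$ maps it to $\iota(e_i)$. So the only change is that the sets $\iota(e)$, $e\in\cE$, are hyperedges with probability one. These form the cliques on the lines of nonzero slope. The cliques on the lines of slope $0$ are the marked clusters.
\end{proof}

\section{Accuracy with and without a clique}\label{sec:accuracy}

For a cluster $C\subseteq V_0$, let $\phi_C(H)$ be the expected fraction of $u\in C$ with $\psi(u)\in C$, where the expectation is over the coins of $\cA$. Put
\[
h(C)=\E[\phi_C(H)\mid G_1,\dots,G_b].
\]
This is the quantity that Algorithm~\ref{alg} estimates.

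\begin{lemma}\label{lem:planted}
If $G\sim P^{\mathrm{part}}_{n_0,N,q_0}$, then with probability at least $1/2$, at least $N/2$ marked clusters satisfy $h(C)\le\delta/4$.
\end{lemma}

\begin{proof}
Condition on $S$, and identify $\Omega$ with $\iota(\Omega)$. Let $\rho_\lambda$ be the expected fraction of $u\in\Omega$ for which $u$ and $\psi(u)$ lie on a common line of slope $\lambda$. Since $\psi(u)\ne u$, Lemma~\ref{lem:trade}(ii) gives $\sum_{\lambda\in\Lambda}\rho_\lambda\le1$.

Extend $\sigma_\lambda$ to $V$ by fixing every vertex outside $\Omega$. By Lemmas~\ref{lem:trade}(iii) and~\ref{lem:law}, this permutation preserves the law of $H$. It maps lines of slope $0$ to lines of slope $\lambda$. As $\cA$ is equivariant, $\rho_\lambda=\rho_0$ for every $\lambda$. Hence $\rho_0\le1/t\le\delta/16$.

Now $\rho_0$ is the expected average of $h(C)$ over the marked clusters. By Markov's inequality, the expected fraction of marked clusters with $h(C)>\delta/4$ is at most $1/4$. A second use of Markov's inequality finishes the proof.
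\end{proof}

When there is no clique, we show that very few clusters have a low value of $h$. For independent Bernoulli$(q)$ variables $x_e$ and a set $\alpha$ of indices, write
\[
\chi_\alpha(x)=\prod_{e\in\alpha}\frac{x_e-q}{\sqrt{q(1-q)}},\qquad \hat f(\alpha)=\E[f\chi_\alpha].
\]
The $\chi_\alpha$ form an orthonormal basis. Conditional expectation with respect to a set of coordinates keeps exactly those terms for which $\alpha$ lies in that set.

\begin{lemma}\label{lem:sym}
Let $|f|\le1$ be invariant under a group $\Gamma$ of permutations of the coordinates, and let $\gamma$ be uniform in $\Gamma$. If a family $\mathcal F$ satisfies $\prb(\gamma\alpha\in\mathcal F)\le\theta$ for all $\alpha\in\mathcal F$, then $\sum_{\alpha\in\mathcal F}\hat f(\alpha)^2\le\theta$.
\end{lemma}

\begin{proof}
The coefficients $\hat f(\alpha)$ are constant on each orbit, and $\mathcal F$ contains at most a fraction $\theta$ of each orbit. Also $\sum_\alpha\hat f(\alpha)^2=\E f^2\le1$.
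\end{proof}

\begin{lemma}\label{lem:null}
If $G\sim Q_{n_0,q_0}$, then with probability $1-o(1)$, the clusters $C\subseteq V_0$ with $h(C)\le3\delta/4$ contain at most $N^2n^{-\epsilon/2}$ vertices in total.
\end{lemma}

\begin{proof}
Fix $C$. By Lemma~\ref{lem:law}, $\E h(C)\ge\delta$. View $\phi_C$ as a function of the independent Bernoulli$(q_*)$ indicators of the $d$-sets that are not inside a cluster. Identify every cluster with $\Z_s$, and let $\Gamma$ permute the $k-1$ clusters other than $C$. Then $\phi_C$ is invariant under $\Gamma$.

Let $\mathcal F$ consist of the nonempty index sets $\alpha$ all of whose members lie inside $V_0$. Each such $\alpha$ touches some cluster $C'\ne C$. The event $\gamma\alpha\in\mathcal F$ requires $\gamma C'\subseteq V_0$, which has probability $(Nm-1)/(k-1)\le n_0/n$. Write $H_0$ for the restriction of $H$ to $V_0$. Lemma~\ref{lem:sym} gives
\[
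\Var\big(\E[\phi_C(H)\mid H_0]\big)\le n_0/n .
\]
The rest of $H$ is independent of $(H_0,G_1,\dots,G_b)$. Therefore $h(C)$ is a conditional expectation of $\E[\phi_C(H)\mid H_0]$, and $\Var h(C)\le n_0/n$.

By Chebyshev's inequality, $\prb(h(C)\le3\delta/4)\le16n_0/(\delta^2n)$. By \eqref{eq:sizes}, the expected number of vertices in such clusters is at most $64\delta^{-2}N^2n^{-\epsilon}$. The lemma follows from Markov's inequality.
\end{proof}

\section{Proof of the reduction's correctness}\label{sec:correct}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
By Hoeffding's inequality, with probability $1-o(1)$ the average recorded accuracy of every cluster $C\subseteq V_0$ is within $\delta/4$ of $h(C)$. In that case $U$ contains every cluster with $h(C)\le\delta/4$, and no cluster with $h(C)>3\delta/4$.

Condition on the clique $S$, if there is one. By Lemma~\ref{lem:clone}, $G_0$ is then independent of $U$. Given any value of $U$ with $|U|\le N^2n^{-\epsilon/2}$, the variance of $e_{G_0}(U)$ is at most $|U|^d\le N^{2d}n^{-\epsilon}$. So, with conditional probability at least $1-n^{-\epsilon/2}$,
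\begin{equation}\label{eq:count}
\Big|e_{G_0}(U)-q_1\binom{|U|}d-(1-q_1)\binom{|U\cap S|}d\Big|\le N^dn^{-\epsilon/4},
\end{equation}
where $S=\emptyset$ if there is no clique.

Suppose that $G\sim Q_{n_0,q_0}$. By Lemma~\ref{lem:null} and \eqref{eq:count}, Algorithm~\ref{alg} answers ``null'' with probability $1-o(1)$.

Suppose that $G\sim P^{\mathrm{part}}_{n_0,N,q_0}$. Each marked cluster contains a vertex of $S$, so Lemma~\ref{lem:planted} gives $|U\cap S|\ge N/2$ with probability at least $\frac12-o(1)$. If $|U|>N^2n^{-\epsilon/2}$, the answer is ``planted''. Otherwise \eqref{eq:count} applies. Since $(1-q_1)\binom{N/2}d$ is of order $N^d$, the second condition of Step~\ref{step:decide} then holds with probability $1-o(1)$.

Thus Algorithm~\ref{alg} has advantage at least $\frac12-o(1)$, which contradicts Conjecture~\ref{conj:kpc}.
\end{proof}

\begin{remark}
The density $q_0$ in \eqref{eq:constants} is a small constant. For exact recovery in graphs with $p\le 2q$, the conjecture at the classical density $\frac12$ is enough.

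Take $q_*=\frac12$, replace $\F$ by $\Z_N$, and let $A$ be a set of size $s$ whose nonzero differences are all distinct. Such a set exists because $s=o(\sqrt N)$ \cite{ET}. Use only the slopes $0$ and $1$, which are exchanged by $(x,z)\mapsto(a_z-x,z)$. Every pair is now the shadow of at most one edge, so $H$ can be built with a single layer, directly from $G$. When there is a clique, symmetry shows that an equivariant algorithm outputs $\CC$ with probability at most $\frac12$. Hence no efficient algorithm achieves exact recovery with probability more than $\frac12+o(1)$ when $s\le n^{1/4-\epsilon}$.
\end{remark}

The exponent $\frac12-\frac1{2d}$ is the limit of this construction. A second partition of $N$ clusters needs about $Ns^d$ new hyperedges, while the clique supplies about $N^d$, and we must keep $N$ below $\sqrt n$.

\section{Lower bounds for certified recovery}\label{sec:certified}

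In this section we assume Conjecture~\ref{conj:pc}, and the notation of Algorithm~\ref{alg} is no longer in force. Fix $\beta\in(0,\frac12)$, and put
\[
K=\lfloor n^{1/2-\beta}\rfloor,\qquad D=\lceil5/\beta\rceil,\qquad \eta=n^{-d/2-\beta}.
\]
We will plant up to $n$ cliques of size $K$, one after another. Each clique is slightly visible through the counts of small subhypergraphs, and these effects would accumulate. We first show that such counts are the only trace that an efficient test can see. We then erase that trace by adding a few more hyperedges.

\subsection{The trace of one clique}
In this subsection and the next, $q$ may depend on $n$ but stays in a fixed compact interval $I\subset(0,1)$. Write $Q=Q_{n,q}$ and $P=P_{n,K,q}$. For a set $\alpha$ of $d$-sets, let $v(\alpha)$ be the number of vertices it covers. Define the truncated likelihood ratio
\begin{equation}\label{eq:L}
L=\sum_{v(\alpha)<D}\E_P[\chi_\alpha]\,\chi_\alpha,\qquad\text{where}\qquad 0\le\E_P[\chi_\alpha]\le\Big(\frac{1-q}q\Big)^{|\alpha|/2}\Big(\frac Kn\Big)^{v(\alpha)}.
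\end{equation}
The bound holds because $\chi_\alpha$ has conditional mean zero unless the clique contains all the vertices of $\alpha$.

\begin{lemma}\label{lem:lowdeg}
Let $f(G)$ be the probability that an efficient test accepts $G$. Then, for all large $n$,
\[
|\E_Pf-\E_Q[fL]|\le n^{-2}.
\]
\end{lemma}

\begin{proof}
By randomly relabeling the input, we may assume that $f$ is invariant under permutations of the vertices. Let $g=\sum_{v(\alpha)\ge D}\hat f(\alpha)\chi_\alpha$. Then $\E_Pf-\E_Q[fL]=\E_Pg$. Suppose that $|\E_Pg|>n^{-2}$ for infinitely many $n$.

For $U\subseteq[n]$, let $g_U$ be the conditional expectation of $g$ under $Q$, given the hypergraph induced on $U$. Lemma~\ref{lem:sym}, applied to $f$, gives
\begin{equation}\label{eq:gnull}
\E_Q\,g_U^2\le(|U|/n)^D .
\end{equation}

Let $P_S$ be $P$ conditioned on the clique being $S=[K]$. Choose disjoint sets $B_1,\dots,B_D$ in $[n]\setminus S$, each of size $w=\lceil n^{1-\beta}\rceil$. For $J\subseteq[D]$, put $U_J=S\cup\bigcup_{j\in J}B_j$, and let
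\[
Z=\sum_{J\subseteq[D]}(-1)^{|J|}g_{U_J}.
\]
Under $P_S$, the $d$-sets that are not inside $S$ have independent Bernoulli$(q)$ indicators. So $g_{U_J}$ is also the corresponding conditional expectation under $P_S$. In particular $g_{U_\emptyset}=\E_{P_S}g=\E_Pg$ almost surely.

Set the coordinates inside $S$ equal to $1$, and expand $g$ in the characters of the remaining coordinates. By inclusion--exclusion, $(-1)^DZ$ consists of exactly those terms $\alpha$ whose vertices lie in $U_{[D]}$ and meet every $B_j$. Such an $\alpha$ covers at least $D$ vertices outside $S$. Its coefficient is the same for $g$ as for $f$, since every term of $f-g$ covers fewer than $D$ vertices. Apply Lemma~\ref{lem:sym} to the restriction of $f$, with the permutations of $[n]\setminus S$. This gives
\[
\E_{P_S}Z^2\le\Big(\frac{Dw}{n-K}\Big)^D=O(n^{-5}).
\]
Hence $|Z|\le n^{-2}/2$ with probability $1-o(1)$. On this event, some $J\ne\emptyset$ satisfies $|g_{U_J}|\ge\tau$, where $\tau=2^{-D-1}n^{-2}$. So there is a fixed $J\ne\emptyset$ such that, with $U=U_J$,
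\[
P_S(|g_U|\ge\tau)\ge2^{-D-1}.
\]
On the other hand, $Q(|g_U|\ge\tau/3)=o(1)$ by \eqref{eq:gnull}.

The function $g_U$ depends only on the hypergraph induced on $U$, and it is invariant under permutations of $U$. It can be estimated efficiently to within $\tau/4$, with probability $1-o(1)$. To do so, average the test over polynomially many random completions of the hypergraph, and subtract the conditional expectation of $f-g$, a polynomial with $n^{O(1)}$ terms. Comparing the absolute value of the estimate with $2\tau/3$ gives an efficient test with constant advantage between $Q_{|U|,q}$ and $P_{|U|,K,q}$.

Here $|U|\ge n^{1-\beta}$, so $K\le|U|^{1/2-\beta/2}$. An instance of the fixed density $\min I$ can be converted to density $q$ by adding random hyperedges. This contradicts Conjecture~\ref{conj:pc}.
\end{proof}

\subsection{Erasing the trace}
The next step uses the standard sequential coupling of a measure with a product measure. It never deletes a hyperedge, so it preserves all the cliques planted earlier.

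\begin{lemma}\label{lem:erase}
There is a polynomial time randomized map $R_q$ such that $R_q(G)\supseteq G$ for all $G$, and every efficient test has advantage at most $2n^{-2}$ between $R_q(P_{n,K,q})$ and $Q_{n,q+\eta}$ for all large $n$.
\end{lemma}

\begin{proof}
List the $d$-sets as $e_1,e_2,\dots$, and let $x_i$ be the indicator of $e_i$. Put $L_0=1$ and
\[
L_i=\E_Q[L\mid x_1,\dots,x_i]=L_{i-1}+\chi_{\{e_i\}}\Delta_i,
\]
where $\Delta_i$ depends only on $x_1,\dots,x_{i-1}$. These polynomials have bounded degree and can be evaluated in polynomial time. For $d\le v<D$, there are $O(n^v)$ sets $\alpha$ with $v(\alpha)=v$, and $O(n^{v-d})$ of them contain $e_i$. Since $K^2/n\le n^{-2\beta}$ and $d\ge2$, \eqref{eq:L} gives
\[
\E_Q(L_i-1)^2=O(n^{-4\beta}),\qquad \E_Q\Delta_i^2=O(n^{-d-4\beta}).
\]
By hypercontractivity \cite[Chapter 10]{OD}, for each fixed $j$ the $L^j(Q)$ norm of a polynomial of bounded degree is at most a constant times its $L^2(Q)$ norm, uniformly for $q\in I$. Markov's inequality and a union bound then show that the event
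\[
\mathcal G=\{L_{i-1}\ge1/2\text{ and }|\Delta_i|\le\eta\text{ for all }i\}
\]
satisfies $Q(\mathcal G^c)=n^{-\omega(1)}$.

Define
\[
p_i=q+\sqrt{q(1-q)}\,\Delta_i/L_{i-1}
\]
if $L_{i-1}\ge1/2$ and $|\Delta_i|\le\eta$, and $p_i=q$ otherwise. Then $|p_i-q|\le\eta$. Let $\mu$ be the probability measure under which $x_i=1$ has conditional probability $p_i$ given $x_1,\dots,x_{i-1}$. On $\mathcal G$,
\[
\frac{d\mu}{dQ}=\prod_i\Big(1+\chi_{\{e_i\}}\frac{\Delta_i}{L_{i-1}}\Big)=\prod_i\frac{L_i}{L_{i-1}}=L .
\]
Since $\E_QL=1$, we have $\mu(\mathcal G^c)=\E_Q[L\1_{\mathcal G^c}]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:muL}
\E_Q\Big|\frac{d\mu}{dQ}-L\Big|\le2\,\E_Q\big[|L|\1_{\mathcal G^c}\big]=n^{-\omega(1)}.
\end{equation}

Given $x$, define $y=R_q(x)$ as follows. If $x_i=1$, set $y_i=1$. If $x_i=0$, set $y_i=1$ with probability $(q+\eta-p_i)/(1-p_i)$, using a fresh coin. When $x\sim\mu$, the conditional probability that $y_i=1$, given all earlier coordinates of $x$ and $y$, is exactly $q+\eta$. Thus $R_q(\mu)=Q_{n,q+\eta}$.

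Finally, take an efficient test, and let $f(x)$ be the probability that it accepts $R_q(x)$. Lemma~\ref{lem:lowdeg} and \eqref{eq:muL} give $|\E_Pf-\E_\mu f|\le2n^{-2}$.
\end{proof}

\subsection{Planting a whole partition}

\begin{lemma}\label{lem:many}
Fix $q\in(0,1)$, and let $M\le n$. One can sample in polynomial time a hypergraph $G$ and independent uniformly random $K$-sets $S_1,\dots,S_M$ such that each $S_j$ is a clique of $G$, and every efficient test has advantage $o(1)$ between $G$ and $Q_{n,q}$.
\end{lemma}

\begin{proof}
Let $q_j=q-(M-j)\eta$ for $0\le j\le M$. Since $M\eta\le n^{-\beta}$, these densities lie in $I=[q/2,q]$ for large $n$. Start with a sample from $Q_{n,q_0}$. In round $j=1,\dots,M$, make $S_j$ a clique and apply $R_{q_{j-1}}$. Let $G$ be the result. No hyperedge is ever deleted, so every $S_j$ is a clique of $G$.

Let $\mathcal D_j$ be the law obtained by starting from $Q_{n,q_j}$ and performing only rounds $j+1,\dots,M$. Then $\mathcal D_0$ is the law of $G$, and $\mathcal D_M=Q_{n,q}$. Given an efficient test, choose for each $n$ the index $j$ that maximizes its advantage between $\mathcal D_{j-1}$ and $\mathcal D_j$. These two laws arise by applying the same efficient map to $R_{q_{j-1}}(P_{n,K,q_{j-1}})$ and to $Q_{n,q_j}$. By Lemma~\ref{lem:erase}, that advantage is at most $2n^{-2}$. The total advantage is at most $2Mn^{-2}=o(1)$.
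\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:certified}]
(a) Apply Lemma~\ref{lem:many} with $\beta=\epsilon/2$ and $M=k$, and let $\mathcal D$ be the law of $G$. With probability $1-o(1)$, the sets $S_j$ can be coupled to contain independent sets $S_j'$ that include each vertex independently with probability $\pi=K/(2n)$. Note that $\pi k\ge n^\beta/4$.

Divide $[n]$ into $s$ fixed groups of size $k$. For each group, form the bipartite graph that joins a vertex $u$ of the group to $j\in[k]$ when $u\in S_j'$. If this graph has no perfect matching, then by Hall's theorem there are $a$ vertices on one side and $k+1-a$ on the other with no edge between them, for some $1\le a\le(k+1)/2$. This has probability at most
\[
2\sum_{a\ge1}k^{2a}e^{-\pi ak/2}=n^{-\omega(1)}.
\]
So with probability $1-o(1)$ all $s$ graphs have perfect matchings. The $s$ vertices matched to $j$ lie in $S_j$ and hence form a clique. These $k$ cliques partition $[n]$.

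(b) Given a certifying algorithm, consider the following test on a hypergraph $G$. Draw a uniform equipartition $\CC$. Form $H$ by adding to $G$ each $d$-set inside a cluster, independently with probability $(p-q)/(1-q)$. Accept if the algorithm outputs $\CC$ on $H$.

If $G\sim Q_{n,q}$, then $H\sim H(n,d,\CC,p,q)$, so the test accepts with the success probability of the algorithm. If $G\sim\mathcal D$, then with probability $1-o(1)$ there is an equipartition $\CC'$ into cliques of $G$. Choose it as a function of $G$. It is then independent of $\CC$, and so differs from $\CC$ with probability $1-o(1)$. Since $\CC'$ attains the largest possible value of $\sum_Ce_H(C)$, the partition $\CC$ is not the unique maximizer, and the test rejects. By (a), the success probability is $o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:color}]
Apply Lemma~\ref{lem:many} with $d=2$, $q=\frac12$, $\beta=\epsilon/2$ and $M=\lfloor n^{1/2+\epsilon}\rfloor$. The sets $S_j$ fail to cover $[n]$ with probability at most $ne^{-MK/n}=o(1)$. When they cover it, the complement of $G$ is $M$-colorable, and the algorithm does not accept it. By the lemma, the algorithm accepts $G(n,\frac12)$ with probability $o(1)$.
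\end{proof}

\appendix

\section{A certifying algorithm}\label{app}

We show that the exponent in Theorem~\ref{thm:certified}(b) cannot be raised. We use the following result of Cole and Zhu \cite[Theorem 2.2]{CZ}. For constant $d,p,q$ there is a constant $c$ such that, if $s\ge c\sqrt n$, a polynomial time algorithm outputs $\CC$ on $H(n,d,\CC,p,q)$ with probability $1-o(1)$. It remains to certify the output.

\begin{algorithm}[h]
\caption{}\label{alg:cert}
Given $H$ and the parameters $s,p,q$:
\begin{enumerate}
\item Run the algorithm of \cite{CZ}. Fail unless it returns an equipartition $\hat\CC$.
\item Define a symmetric tensor $W$ of order $d$ that vanishes on repeated indices. For a $d$-set $e$, put $W_e=\1_{e\in H}-p$ if $e$ lies inside a part of $\hat\CC$, and $W_e=\1_{e\in H}-q$ otherwise.
\item Check that each matrix obtained by fixing $d-2$ indices of $W$ has spectral norm at most $c_1\sqrt n$, where $c_1$ is a large absolute constant.\label{step:norm}
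\item Check that $|W(\1_{\{u\}},\1_C,\dots,\1_C)|\le s^{d-5/4}$ for every vertex $u$ and every $C\in\hat\CC$.\label{step:deg}
\item Output $\hat\CC$ if all the checks pass. Otherwise fail.
\end{enumerate}
\end{algorithm}

\begin{theorem}
For constant $d,p,q$ there is a constant $c_2$ such that, if $s\ge c_2\sqrt n$, then Algorithm~\ref{alg:cert} is certifying and outputs $\CC$ on $H(n,d,\CC,p,q)$ with probability $1-o(1)$.
\end{theorem}

\begin{proof}
With probability $1-o(1)$ we have $\hat\CC=\CC$. If $W$ is defined using $\CC$, then the variables $W_e$ are independent, centered and bounded by $1$. A symmetric matrix with such entries has norm at most $c_1\sqrt n$ with probability at least $1-4e^{-n}$ \cite[Section 4.4]{Ver}. By Hoeffding's inequality, each check in Step~\ref{step:deg} fails with probability $\exp(-\Omega(\sqrt s))$. A union bound shows that all the checks pass with probability $1-o(1)$.

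Now let $H$ be any input that passes the checks, and let $\CC'\ne\hat\CC$ be an equipartition. Pair the parts of $\CC'$ with those of $\hat\CC$ so that any two parts sharing more than $s/2$ vertices are paired. Consider a pair $(C',C)$, and let $a=|C'\setminus C|$. Let $\nu$ be the number of $d$-subsets of $C'$ that lie in no part of $\hat\CC$.

If $a<s/2$, then $\nu\ge a\binom{s-a}{d-1}$. Otherwise $C'$ meets every part of $\hat\CC$ in at most $s/2$ vertices, and $\nu\ge\frac12\binom sd$. In both cases $\nu\ge c_3as^{d-1}$, with $c_3>0$ depending only on $d$. By the definition of $W$,
\[
e_H(C')-e_H(C)=-(p-q)\nu+\frac1{d!}\big(W(\1_{C'},\dots,\1_{C'})-W(\1_C,\dots,\1_C)\big).
\]
Write $\1_{C'}=\1_C+z$, so that $\|z\|_1=\|z\|_2^2=2a\le2s$, and expand the last difference. By Step~\ref{step:deg}, each term containing $z$ once is at most $2as^{d-5/4}$ in absolute value. By Step~\ref{step:norm}, each term containing $z$ at least twice is at most $2a\,c_1\sqrt n\,(2s)^{d-2}$ in absolute value. Hence
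\[
e_H(C')-e_H(C)\le-as^{d-1}\Big(c_3(p-q)-O_d\big(s^{-1/4}+\sqrt n/s\big)\Big).
\]
If $c_2$ is large enough, the right side is negative whenever $a>0$. Summing over the pairs shows that $\hat\CC$ is the unique maximizer.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Abbe} E.~Abbe. Community detection and stochastic block models: recent developments. \emph{Journal of Machine Learning Research}, 18(177):1--86, 2018.

\bibitem{Ames} B.~P.~W. Ames. Guaranteed clustering and biclustering via semidefinite programming. \emph{Mathematical Programming}, 147:429--465, 2014.

\bibitem{BB} M.~Brennan and G.~Bresler. Reducibility and statistical-computational gaps from secret leakage. In \emph{Conference on Learning Theory}, 2020.

\bibitem{BBH} M.~Brennan, G.~Bresler, and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{Conference on Learning Theory}, 2018.

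\bibitem{CGV} A.~Carpentier, C.~Giraud, and N.~Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. Preprint, 2025.

\bibitem{ChenXu} Y.~Chen and J.~Xu. Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. \emph{Journal of Machine Learning Research}, 17(1):882--938, 2016.

\bibitem{CMSW} B.~Chin, E.~Mossel, Y.~Sohn, and A.~S. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. In \emph{Conference on Learning Theory}, 2025.

\bibitem{CZ} S.~Cole and Y.~Zhu. Exact recovery in the hypergraph stochastic block model: a spectral algorithm. \emph{Linear Algebra and its Applications}, 593:45--73, 2020. arXiv:1811.06931.

\bibitem{ET} P.~Erd\H os and P.~Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{Journal of the London Mathematical Society}, 16:212--215, 1941.

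\bibitem{FS} D.~Fu and Y.~Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

\bibitem{GD} D.~Ghoshdastidar and A.~Dukkipati. Consistency of spectral partitioning of uniform hypergraphs under planted partition model. In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem{HWX} B.~Hajek, Y.~Wu, and J.~Xu. Computational lower bounds for community detection on random graphs. In \emph{Conference on Learning Theory}, 2015.

\bibitem{HS} S.~Hirahara and N.~Shimizu. Planted clique conjectures are equivalent. In \emph{ACM Symposium on Theory of Computing}, 2024.

\bibitem{Jerrum} M.~Jerrum. Large cliques elude the Metropolis process. \emph{Random Structures \& Algorithms}, 3(4):347--359, 1992.

\bibitem{KVWX} P.~K. Kothari, S.~S. Vempala, A.~S. Wein, and J.~Xu. Is planted coloring easier than planted clique? In \emph{Conference on Learning Theory}, 2023.

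\bibitem{Kucera} L.~Ku\v cera. Expected complexity of graph partitioning problems. \emph{Discrete Applied Mathematics}, 57:193--212, 1995.

\bibitem{Levin} L.~A. Levin. Average case complete problems. \emph{SIAM Journal on Computing}, 15(1):285--286, 1986.

\bibitem{LZ} Y.~Luo and A.~R. Zhang. Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Annals of Statistics}, 50(1):584--613, 2022.

\bibitem{NR} A.~Nagda and P.~Raghavendra. On optimal distinguishers for planted clique. Preprint, 2025.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PX} A.~Potechin and J.~Xu. Sum-of-squares lower bounds for coloring random graphs. In \emph{ACM Symposium on Theory of Computing}, 2025.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ZHS} D.~Zhou, J.~Huang, and B.~Sch\"olkopf. Learning with hypergraphs: clustering, classification, and embedding. In \emph{Advances in Neural Information Processing Systems}, 2007.

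\end{thebibliography}

\end{document}
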